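# The learning curve of the quadratic Support Vector Machine without the Gaussian approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The saddle point equations of Risau-Gusman and Gordon describe a quadratic Support Vector Machine whose features have been replaced by independent Gaussian variables. They are proved here for the actual machine, with $N$ inputs and any number $M$ of examples between $N$ and $\exp(N^c)$. The margin and the mean number of support vectors are obtained with relative error $N^{-c}$, uniformly between the normalized and the non-normalized mapping. The generalization error is obtained with the same relative accuracy on the whole tail of the learning curve, and across the entire crossover for the normalized mapping with a generic teacher. In particular, the law $\epsilon_g\simeq0.500489\,D/M$, where $D$ is the number of distinct features, holds for the true, dependent features.

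## I. Introduction

Statistical Mechanics describes learning from examples through a few order parameters, whose values solve a set of saddle point equations. For the perceptron this approach yields the whole learning curve. A Support Vector Machine (SVM) is a perceptron of maximal margin that acts on features of the input. The $O(N^2)$ features of a quadratic SVM are functions of only $N$ random variables, and the usual calculation ignores the resulting dependence.

Dietrich, Opper and Sompolinsky [2] predicted that such a machine learns in two steps, at $M\sim N$ and at $M\sim N^2$. Buhot and Gordon [3] found a different behaviour with another normalization of the features. Risau-Gusman and Gordon [1] reconciled the two by keeping the number and the variance of the quadratic features as free parameters. Their equations give a single curve for all $M$, which ends in the $1/M$ decay known for the perceptron [4]. They rest on the replica method and on a Gaussian approximation, and were tested numerically at $N=50$.

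Parts of this picture have since become rigorous. Montanari, Ruan, Sohn and Yan [5] proved equations of this type for Gaussian features with a well conditioned covariance, when $M$ is proportional to the number of features. Montanari, Ruan, Saeed and Sohn [6] extended them to independent and to random features, with $M$ proportional to $N$. Wen, Hu, Lu, Fan and Misiakiewicz [7] reached $M\asymp N^2$ for ridge-regularized losses, and showed that the Gaussian approximation may fail there. Regularized problems with other non-Gaussian data are treated in [8]. Estimates with small relative error are available for kernel ridge regression [9], where the weights have a closed form.

These classification results control the error up to an additive $o(1)$, at a fixed scaling of $M$. They give no information on the decay of the learning curve, where the error is itself $o(1)$. There the SVM is determined by the few patterns lying in a thin slab around the teacher's separating surface. The probability of this slab may be far smaller than the error of any central limit theorem for the features.

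In the present paper we prove the equations of [1] for the actual hard margin machine, with relative errors, uniformly up to $M=\exp(N^c)$. The main tool is an integration by parts along the level sets of the teacher. It replaces the features by Gaussian ones without moving any pattern across the slab, however thin.

Several ingredients are borrowed. Interpolation with Stein kernels follows Nourdin, Peccati and Viens [10]. Gaussian replacement for quadratic forms of small operator norm was used in ellipsoid fitting by Bandeira and Maillard [11]. Separating the few large eigenvalues of a quadratic form is a device of [12]. As I recall it, the work of Misiakiewicz and Wen [13] on ellipsoid fitting combines this separation with an exact correction of approximate solutions, as we do. Lemma 2 adapts the restricted isometry argument of [14], and plays the role of the support vector count in [6].

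Section II defines the machine and the equations. The theorem and its proof occupy Section III. Section IV derives the consequences for the crossover and for large training sets, and Section V concludes.

## II. The model

The inputs $x^1,\dots,x^M$ are independent standard Gaussian vectors of $\mathbb R^N$. The features are $x_j$ and $a\,x_jx_k$, for $j,k\le N$, with

$$N^{-1/2}\le a\le 1 .$$

The two ends are the normalized and the non-normalized mappings of [1].

A weight vector defines a polynomial $f(x)=b\cdot x+x^TWx$, with $W$ symmetric. These polynomials form a space $\mathcal V=\mathcal V_1\oplus\mathcal V_2$ of linear and quadratic forms, of dimensions $D_1=N$ and $D_2=N(N+1)/2$. We put $D=D_1+D_2$. For polynomials of degree at most two we write

$$\langle f,f'\rangle=\operatorname{Cov}(f,f')=b\cdot b'+2\operatorname{tr}WW',\qquad \|f\|^2=\langle f,f\rangle,\qquad \tilde f=f-\mathbb Ef,$$

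and $\|f\|_2$ for the $L^2$ norm. Orthogonality refers to $\langle\cdot,\cdot\rangle$. The shortest weight vector producing $f=f_{(1)}+f_{(2)}$ has squared length

$$n(f)^2=\|f_{(1)}\|^2+\|f_{(2)}\|^2/\sigma^2,\qquad \sigma^2=2a^2 .$$

The class of $x$ is $\tau=\operatorname{sign}t(x)$. The teacher is

$$t=p_1t_1+p_2t_2,\qquad t_k\in\mathcal V_k,\quad \|t_k\|=1,\quad p_k\ge0,\quad p_1^2+p_2^2=1 .$$

After a rotation, $t_1$ is the first coordinate of $x$. We call the teacher *regular* if the matrix $W_2$ of $t_2$ satisfies

$$\|W_2\|_{op}+|\operatorname{tr}W_2|\le N^{-1/4}.\tag{1}$$

If $p_k=0$, any admissible $t_k$ may be chosen. The random teachers of [1] are regular with probability tending to one, whatever the proportion of their quadratic weights, since the left side of (1) is then of order $N^{-1/2}$. We also set $t'=p_1t_2-p_2t_1$, so that $t_1=p_1t-p_2t'$.

For $\gamma>0$, the SVM $\hat f$ minimizes $n(f)$ under the constraints $\tau^if(x^i)\ge\gamma$. The following quantities do not depend on $\gamma$:

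- the margin $\kappa_{max}=\gamma/n(\hat f)$;
- the fraction $Q=n(\hat f_{(2)})^2/n(\hat f)^2$ of quadratic weights;
- the generalization error $\epsilon_g=\mathbb P_x(\tau\hat f<0)$;
- the fraction $\rho_{SV}$ of constraints that hold with equality.

The order parameters are $\theta=(m_1,m_2,r_1,r_2)$, the components of the student along $t_k$ and orthogonal to $t_k$ in $\mathcal V_k$. Put

$$m=p_1m_1+p_2m_2,\qquad m'=p_1m_2-p_2m_1,\qquad \mathbf r=(m',r_1,r_2),\qquad r=|\mathbf r| .$$

Let $g$ be standard Gaussian, and $s$ the modulus of an independent standard Gaussian. With $u=(\gamma-ms-rg)_+$, define

$$F(m,r)=(M\,\mathbb Eu^2)^{1/2},\quad H(\theta)=\sqrt{D_1}\,r_1+\sqrt{D_2}\,r_2,\quad n(\theta)^2=m_1^2+r_1^2+\frac{m_2^2+r_2^2}{\sigma^2}.$$

Let $\theta_*$ minimize $n(\theta)^2$ under the convex constraint $F\le H$. The constraint is strictly feasible (let $m\to\infty$) and excludes the origin. Hence $\theta_*$ is unique, the constraint is active, and its multiplier is positive. A star marks values at $\theta_*$. At this point define

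$$K=M\,\mathbb P(u>0),\qquad K\mu=M\,\mathbb E[su],\qquad K\nu=F_* .$$

Gaussian integration by parts gives $\nu\nabla F=(-\mu,r_*)$. Stationarity therefore reads, for some $\lambda>0$,

$$\tfrac\lambda2\nabla n^2=\mu\nabla m-\tfrac12\nabla r^2+\nu\nabla H .\tag{2}$$

With $T_1=1/(1+\lambda)$ and $T_2=\sigma^2/(\sigma^2+\lambda)$, equation (2) and $F=H$ become

$$m_{k*}=(\mu+m_*)T_kp_k,\qquad r_{k*}=\nu T_k\sqrt{D_k},\qquad K=D_1T_1+D_2T_2 .\tag{3}$$

These are the saddle point equations of [1] in other variables. Their overlaps $R_u,R_\sigma$ are $m_k/\sqrt{m_k^2+r_k^2}$, and their remaining parameters are

$$\Delta=\frac{D_2}N,\qquad\Delta^*_\sigma=\frac{p_2^2}{p_1^2},\qquad \Delta_\sigma=\frac{m_2^2+r_2^2}{m_1^2+r_1^2},\qquad x=\frac{\Delta_\sigma T_1}{\Delta T_2}.$$

(The value of $\sigma^2$ used there differs from ours by the factor $N/(N+1)$.) The predictions are

$$\kappa_*=\frac\gamma{n_*},\qquad Q_*=\frac{m_{2*}^2+r_{2*}^2}{\sigma^2n_*^2},\qquad \epsilon_*=\frac1\pi\arctan\frac{r_*}{m_*},\qquad \rho_*=\frac KM .$$

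Since $\theta_*$ is proportional to $\gamma$, we fix the scale by $\gamma+r_*=1$. Finally, put

$$\ell=\frac1{1+m_*},\qquad \chi=p_1^2(1-T_1)+p_2^2(1-T_2).$$

Equations (3) give $\chi m_*=(1-\chi)\mu$, so $m_*>0$. Throughout, $c$ and $C$ are positive absolute constants, and $\asymp$ means equality up to such constants.

**Lemma 1.** For $M\ge N$,

$$K\asymp M\ell\asymp N^2T_2,\qquad K\ge cN,\qquad K\nu^2\asymp\gamma\asymp\lambda n_*^2\asymp1,$$

$$\chi\asymp(\mu+m_*)^{-2}\asymp\ell^2,\qquad c\ell^2\le\lambda/\sigma^2\le CN^2/K .$$

*Proof.* With $s'=s/\ell$ we have $u=(\gamma-(1-\ell)s'-r_*g)_+$. On the box $s'\le\frac12$, $-2\le g\le-1$, we have $u\ge\frac12$ and the density of $(s',g)$ is of order $\ell$. On $\{u>0\}$ this density is at most $C\ell e^{-c(s'^2+g^2)}$. This is clear if $\ell\ge\frac12$, and otherwise $u>0$ forces $s'\le2(1+|g|)$. Hence

$$K\asymp M\ell,\qquad\mu\asymp\ell,\qquad K\nu^2\asymp\mathbb E[u\,|\,u>0]\asymp1 .$$

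It follows that $\mu+m_*\asymp1/\ell$ and $\chi=\mu/(\mu+m_*)\asymp\ell^2$.

The definitions give $T_2\ge T_1/N$, so $K\asymp N^2T_2$. They also give

$$a^2(1-T_2)\le1-T_1\le2(1-T_2).\tag{4}$$

The bounds on $\lambda/\sigma^2=(1-T_2)/T_2$ follow. If $\lambda\le1$, then $K\ge N/2$. Otherwise $\chi\ge\frac13$ and $K\asymp M\ge N$.

Multiply (2) by $\theta_*$, and use $K\nu^2=\gamma\,\mathbb E[u\,|\,u>0]-\mu m_*+r_*^2$ and (3). This gives

$$\gamma\,\mathbb E[u\,|\,u>0]=\lambda n_*^2=\sum_kT_k(1-T_k)\big[(\mu+m_*)^2p_k^2+\nu^2D_k\big].$$

If $T_2\le\frac12$, the sum is at least $\nu^2D_2T_2/2\ge c$. Otherwise both $T_k$ exceed $\frac13$, and it is at least $(\mu+m_*)^2\chi/3\ge c$. ∎

Thus the equations predict $K$ support vectors, located where the teacher's field is of order $\ell\asymp K/M$. All estimates must be accurate on these two scales.

## III. Results

**Theorem.** There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, $N^{-1/2}\le a\le1$ and $N\le M\le\exp(N^c)$, and let the teacher be regular. Then, with probability at least $1-\exp(-N^c)$,

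$$\Big|\frac{\kappa_{max}}{\kappa_*}-1\Big|\le N^{-c},\qquad |Q-Q_*|\le N^{-c},\qquad \Big|\frac{\epsilon_g}{\epsilon_*}-1\Big|\le\frac{N^{-c}}{r_*}.$$

Moreover, $|\mathbb E\rho_{SV}/\rho_*-1|\le N^{-c}$.

Section IV shows that $r_*\ge c$ in the ranges announced in the abstract.

*Conventions.* Let $L=N^\varepsilon$ and $\omega=N^{-1/8}$, and assume $\log M\le\sqrt L$. The letter $\eta$ stands for a quantity $L^CN^{-c}$, where $c$ and $C$ do not depend on $\varepsilon$ and may change at each occurrence. We take $\varepsilon$ so small that each of the finitely many $\eta$'s is a negative power of $N$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cL}$. Any $M^C$ such events hold together w.o.p. By the Cauchy–Schwarz inequality, their complements contribute $O(M^{-10})$ to the expectations below. A polynomial $q$ of degree at most two satisfies

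$$\mathbb E\exp\big(|q|/C\|q\|_2\big)\le2,\tag{5}$$

so $|q(x)|\le L\|q\|_2$ w.o.p.

The *slab* is $\mathcal S=\{x:|t(x)|\le L^2\ell\}$, and $I=\{i:x^i\in\mathcal S\}$. Let $\mathcal X$ be the space of elements of $\mathcal V$ that do not depend on the coordinate $t_1$ and are orthogonal to $t_2$. Let $\mathcal X_1$ be its subspace of linear forms, and $\mathcal X_2$ its subspace of traceless quadratic forms.

### The Gram matrix

**Lemma 2.** W.o.p. the following hold for all $J\subset\{1,\dots,M\}$ and all $u\in\mathbb R^M$.

(a) If $q$ has degree at most $k\in\{1,2\}$, then $\sum_{i\in J}q(x^i)^2\le L^C(D_k+|J|)\|q\|_2^2$.

(b) If $w\in\mathcal V_2$ and $|J|\le L^CN^{2-1/32}$, then $\sum_{i\in J}\tilde w(x^i)^2\le(1+\eta)D_2\|w\|^2$.

(c) If $|u|\le\zeta N$ with $N^{-1/4}\le\zeta\le c$, there is $w\in\mathcal X_2$ such that

$$\|w\|\le(1+C\zeta)|u|/\sqrt{D_2},\qquad \max_{i\le M}|w(x^i)-u_i|\le L^C\sqrt\zeta .$$

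*Proof.* Let $\xi_i$ represent the functional $v\mapsto\tilde v(x^i)$ on one of the Euclidean spaces $\mathcal V_1$, $\mathcal V_2$, $\mathcal X_2$. W.o.p. $|\xi_i|^2=D_k(1+O(L^2N^{-1/2}))$ for all $i$. For $\mathcal V_k$ this follows from the concentration of $|x^i|$. For $\mathcal X_2$ it then follows from (5), because the codimension is $O(N)$. Put $\xi(\alpha)=\sum_i\alpha_i\xi_i$ and $\bar\xi=\max_i|\xi_i|$.

Let $\alpha,\alpha'\in\{0,\pm1\}^M$ have disjoint supports of size at most $j$. Conditioning on $\xi(\alpha)$ and using (5),

$$\mathbb P\big(|\xi(\alpha)\cdot\xi(\alpha')|>Lj\,|\xi(\alpha)|\big)\le2^je^{-Lj/C}.$$

There are at most $(2M+1)^{2j}$ pairs, so w.o.p. none of these events occurs, for any $j$.

Let $S_j$ be the maximum of $|\xi(\alpha)|$ over such $\alpha$. By convexity, if $\alpha,\alpha'\in[-1,1]^M$ have disjoint supports of sizes at most $j\le j'$, then $|\xi(\alpha)\cdot\xi(\alpha')|\le Lj'S_j$. Averaging over random bipartitions of the support bounds the off-diagonal part of $|\xi(\alpha)|^2$ by $4LjS_j$. Thus $S_j^2\le j\bar\xi^2+4LjS_j$, and $S_j\le\sqrt j\,\bar\xi+4Lj$.

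For arbitrary $\alpha$, sort the entries by decreasing modulus and cut them into blocks of sizes $1,2,4,\dots$. In a block of size $j$, they are at most $\min(|\alpha|_1/j,\ |\alpha|/\sqrt j)$. Summing over the $O(\log^2M)$ pairs of blocks gives

$$\Big||\xi(\alpha)|^2-\sum_i\alpha_i^2|\xi_i|^2\Big|\le L^C|\alpha|_1\big(\bar\xi\,|\alpha|+|\alpha|_1\big).\tag{6}$$

If $\alpha$ is supported on $J$, then $|\alpha|_1\le\sqrt{|J|}\,|\alpha|$. Parts (a) and (b) follow by transposition.

On $\mathcal X_2$, (6) implies $(1-C\zeta)\sqrt{D_2}\,|\alpha|\le|\xi(\alpha)|+L^C\zeta^{-1/2}|\alpha|_1$. Hence, for all $\alpha$,

$$u\cdot\alpha\le(1+C\zeta)\frac{|u|}{\sqrt{D_2}}\,|\xi(\alpha)|+L^C\sqrt\zeta\,|\alpha|_1 .$$

The right side is the support function of the compact convex set of vectors having the representation required in (c). So $u$ belongs to that set. ∎

### Integration by parts along the level sets of the teacher

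For $f$ with linear and quadratic coefficients $(b_f,W_f)$, let $A_f=b_f+W_fx$ and $\Gamma(f,f')=A_f\cdot\nabla f'$. The latter is a polynomial of degree at most two, with

$$\mathbb E\,\Gamma(f,f')=\langle f,f'\rangle,\qquad \|\Gamma(f,f')\|\le C\big(|W_fb_{f'}|+|W_{f'}b_f|+\|W_fW_{f'}\|_F\big).\tag{7}$$

The operator $\delta(U)=x\cdot U-\operatorname{div}U$ satisfies $\mathbb E[\delta(U)\psi]=\mathbb E[U\cdot\nabla\psi]$ and $\delta(A_f)=\tilde f$.

We use three terms, in which the constants are fixed large enough.

- A polynomial $v$ of degree at most two is *flat* if $\|v\|\le C$, $\|W_v\|_{op}\le C\omega$ and $|\langle v,t\rangle|\le C\omega$. For example, $t'$ is flat.
- A polynomial $X$ of degree at most two is *transverse* if $\|X\|_2\le C$, it does not depend on $t_1$, and $|\langle X,t_2\rangle|\le C\omega$. Then $\|\Gamma(t,X)\|_2\le C\omega$, by (1) and (7).
- A polynomial is *small* if it is a sum of at most five products $qq'$ of polynomials of degree at most two, with $\|q\|_2\|q'\|_2\le C\omega$.

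For flat $v$, consider the vector field

$$U_v=\Gamma(t,t)\,A_v-\Gamma(v,t)\,A_t .$$

It satisfies $U_v\cdot\nabla t=0$ identically. Therefore, for $\psi=\psi(t,f_1,\dots,f_j)$,

$$\mathbb E[\tilde v\,\psi]=\mathbb E[e_v\psi]+\sum_{l=1}^j\mathbb E\big[(\langle v,f_l\rangle+e_{vf_l})\,\partial_l\psi\big],\tag{8}$$

where

$$e_v=\tilde v-\delta(U_v)=(1-\Gamma(t,t))\tilde v+\Gamma(v,t)\tilde t+\Gamma(v,\Gamma(t,t))-\Gamma(t,\Gamma(v,t)),$$

$$e_{vf}=U_v\cdot\nabla f-\langle v,f\rangle=(\Gamma(t,t)-1)\Gamma(v,f)-\Gamma(v,t)\Gamma(t,f)+\big(\Gamma(v,f)-\langle v,f\rangle\big).$$

No derivative in $t$ appears in (8). By mollification, (8) thus holds for $\psi$ merely measurable in $t$ and locally Lipschitz in the other arguments, with polynomial bounds.

By (1) and (7), $\Gamma(t,t)-1$ and $\Gamma(v,t)$ are $O(\omega)$ in $L^2$. So $e_v$ is small. Likewise, $e_{vf}$ is small whenever $\|f\|\le C$ and $|W_fb_v|\le C\omega$.

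**Lemma 3.** We have $\mathbb P(\mathcal S)\le CL^2\ell$, and hence $|I|\le CL^2K$ w.o.p.

Further, let $z$ be flat with $|\mathbb Ez|\le C\omega$. Suppose either that $X$ is absent, or that $z=t'$ and $X$ is a pair of transverse polynomials. Let $\psi(t,z,X)$ vanish for $|t|>L^2\ell$. Suppose that $\psi$ and its weak derivatives in $(z,X)$ up to order two are bounded by $\Lambda(1+|z|+|X|)^C$. Then

$$\mathbb E\,\psi(t,z,X)=\mathbb E\,\psi(Z,\|z\|Z',X)+O(\Lambda\ell\eta),$$

where $Z,Z'$ are standard Gaussian, independent of each other and of $x$.

*Proof.* First suppose that $\psi$ does not depend on $z$. Solve Stein's equation

$$\partial_t\Psi-t\Psi=\psi-\mathbb E_Z\psi(Z,X).$$

Let $\varphi$ and $\mathcal N$ be the standard Gaussian density and distribution function. The solution is the integral of $\psi(y,X)\,dy$ against the kernel $\varphi(y)[1_{y\le t}-\mathcal N(t)]/\varphi(t)$, whose modulus is at most one. So $\Psi$ and $\partial_X\Psi$ are bounded by $C\Lambda L^2\ell(1+|X|)^C$. Ordinary integration by parts gives

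$$\mathbb E[\partial_t\Psi-t\Psi]=\mathbb E\Big[(1-\Gamma(t,t))\,\partial_t\Psi-\sum_l\Gamma(t,X_l)\,\partial_l\Psi-\Psi\,\mathbb Et\Big].$$

Bounding $\partial_t\Psi$ by means of Stein's equation, the right side is at most $\Lambda\eta\,(\mathbb P(\mathcal S)+\ell)$ in modulus. For $\psi=1_{|t|\le L^2\ell}$ this proves the bound on $\mathbb P(\mathcal S)$. The claim for $\psi$ independent of $z$ follows.

In general, replace $z$ by $\tilde z$, at a cost $\Lambda\ell\eta$, and then by $\sqrt\vartheta\,\tilde z+\sqrt{1-\vartheta}\,\|z\|Z'$. Differentiate in $\vartheta$, apply (8) to $\tilde z$, and integrate by parts in $Z'$. The terms in $\|z\|^2\partial_z^2\psi$ cancel. Every other term contains a small polynomial and vanishes outside $\mathcal S$. The derivative is thus $O(\Lambda\ell\eta/\sqrt\vartheta)$. At $\vartheta=0$ we are in the first case. ∎

### Replacement of the features

Set $k=1$ if $K<N^{2-1/32}$, and $k=2$ otherwise. In both cases $D_k\le CN^{1/32}K$.

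Let $y=t_1/(\ell+p_2)=(p_1t-p_2t')/(\ell+p_2)$. A *frame* is a polynomial

$$f_0=mt+m't'+X_0y^2+X_1y+X_2 .$$

Here $\ell m$, $m'$ and the constant $X_0$ are $O(1)$, $X_1$ is a transverse linear form, and $X_2$ is transverse. When $k=1$ we require that $X_0=X_1=0$ and that $X_2$ be constant. The scaling of $y$ accounts for the fact that multiples of $t_1$ nearly vanish on the slab when the teacher is nearly linear.

A *bulk set* for $f_0$ is a nonempty compact set $\mathcal B$ of flat elements of $\mathcal V_k$ with $|\langle v,t'\rangle|+|\langle v,X_2\rangle|\le C\omega$.

Put $o_i=\gamma-\tau^if_0(x^i)$. W.o.p. $|o_i|\le CL^4$ for all $i\in I$. Define

$$\phi(h)=\max_{0\le\alpha\le L^5}(2\alpha h-\alpha^2),\qquad V=\min_{v\in\mathcal B}\sum_{i\in I}\phi\big(o_i-\tau^i\tilde v(x^i)\big).$$

We have $0\le\phi(h)\le h_+^2$, with equality on the right for $h\le L^5$. Also $|\phi'|\le2L^5$ and $|\phi''|\le2$.

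Writing $Z=\tau s$ and $Z'=\tau g'$ in Lemma 3 leads to the quantity

$$\bar F(f_0,R)^2=M\,\mathbb E\big[(\gamma-ms-m'g'-Rg-\Xi)_+^2\,;\ s\le L^2\ell\big],$$

$$\Xi=\tau(X_0\bar y^2+X_2)+X_1\bar y,\qquad \bar y=\frac{p_1s-p_2g'}{\ell+p_2}.$$

Here $\tau$ is a fair sign, and $\tau$, $s$, $g'$, $g$ and the pair $(X_1,X_2)$ are independent. Note that $\bar F\le L^C\sqrt K$.

**Lemma 4.** (a) If $\big|\|v\|-R\big|\le1/N$ on $\mathcal B$, then with probability at least $1-\exp(-K^{0.9})$,

$$\sqrt V\ge\bar F(f_0,R)-R\sqrt{D_k}-\eta\sqrt K .$$

(b) If $f_0=m_*t+m'_*t'$ and $\mathcal B=\{v\in\mathcal X_k:\|v\|\le r_{k*},\ \|W_v\|_{op}\le\omega\}$, then w.o.p.

$$\sqrt V\le F_*-r_{k*}\sqrt{D_k}+\eta\sqrt K .$$

*Proof.* Define $V'$ like $V$, with $\tilde v(x^i)$ replaced by $\langle G_i,v\rangle$. The $G_i$ are standard Gaussian vectors of $\mathcal V_k$, independent of each other and of the patterns.

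*Comparison of the means.* Replace $\mathcal B$ by an $N^{-10}$-net inside it, of cardinality at most $\exp(CD_k\log N)$. This changes both means negligibly. Let $\beta=\omega^{-1/2}$ and

$$\mathcal H_\vartheta(v)=\sum_{i\in I}\phi\Big(o_i-\tau^i\big[\sqrt\vartheta\,\tilde v(x^i)+\sqrt{1-\vartheta}\,\langle G_i,v\rangle\big]\Big),\qquad \mathcal F(\vartheta)=-\frac1\beta\,\mathbb E\log\sum_ve^{-\beta\mathcal H_\vartheta(v)}.$$

The values $\mathcal F(1)$ and $\mathcal F(0)$ are within $CD_k\log N/\beta\le\eta K$ of $\mathbb EV$ and $\mathbb EV'$. Let $\pi(v)$ be the Gibbs weights, and put $\psi_{iv}=-\tau^i1_{i\in I}\,\pi(v)\,\phi'$, with $\phi'$ evaluated at the argument of the $i$-th term. Then

$$\mathcal F'(\vartheta)=\frac12\sum_{i,v}\mathbb E\Big[\psi_{iv}\Big(\frac{\tilde v(x^i)}{\sqrt\vartheta}-\frac{\langle G_i,v\rangle}{\sqrt{1-\vartheta}}\Big)\Big].$$

The function $\psi_{iv}$ depends on $x^i$ through $t$, through $t',X_1,X_2$, and through the $\tilde v'$ with $v'$ in the net. It is bounded by $L^C\pi(v)$. W.o.p. its derivatives in $t',X_1,X_2$ are at most $\beta L^C\pi(v)$. Its derivative in $\tilde v'$ is at most $\beta L^C\pi(v)(1_{v'=v}+\pi(v'))$.

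Apply (8) in $x^i$ and integrate by parts in $G_i$. The terms in $\langle v,v'\rangle$ cancel exactly. The remaining coefficients are $e_v$, $e_{vv'}$, and $\langle v,f\rangle+e_{vf}$ for $f\in\{t',X_1,X_2\}$, all of which are small.

In these small polynomials, each factor that depends on $v$ or $v'$ has degree at most $k$. Use Lemma 2(a) for those factors and (5) for the others. By the Cauchy–Schwarz inequality, w.o.p. the modulus of each coefficient has sum over $i\in I$ at most $L^C\omega(D_k+K)$, uniformly in $v,v'$. Hence

$$|\mathcal F'(\vartheta)|\le\vartheta^{-1/2}L^C\beta\omega\,(D_k+K)\le\vartheta^{-1/2}L^CN^{-1/32}K .$$

Therefore $|\mathbb EV-\mathbb EV'|\le\eta K$.

*The Gaussian problem.* We use Gordon's theorem in the form of [15]. For compact index sets, a continuous $\psi$, and $G,\mathbf g,\mathbf h$ with independent standard Gaussian entries, let

$$P=\min_v\max_\alpha\{\alpha^TGv+\psi(v,\alpha)\},\qquad P'=\min_v\max_\alpha\{|v|\,\mathbf g\cdot\alpha+|\alpha|\,\mathbf h\cdot v+\psi(v,\alpha)\}.$$

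Then $\mathbb P(P<z)\le2\,\mathbb P(P'\le z)$ for every $z$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(P>z)\le2\,\mathbb P(P'\ge z)$.

Conditionally on the patterns, this compares $V'$ with

$$\min_{v\in\mathcal B}\ \max_{\alpha\in[0,L^5]^I}\big\{2\alpha\cdot(o-\|v\|\mathbf g)-2|\alpha|\langle\mathbf h,v\rangle-|\alpha|^2\big\}.$$

By Lemma 3 and Bernstein's inequality, w.o.p. $|(o-R\mathbf g)_+|=\bar F(f_0,R)+O(\eta\sqrt K)$.

For (a), take $\alpha$ to be the best multiple of $(o-\|v\|\mathbf g)_+$ by a factor in $[0,1]$. Since $\|\mathbf h\|\le\sqrt{D_k}+L$ w.o.p., the bound of (a) holds w.o.p. for $V'$.

For (b), first drop the constraint on $\|W_v\|_{op}$, and take $v$ of norm $r_{k*}$ along the projection of $\mathbf h$ on $\mathcal X_k$. We have $\bar F(f_0,r_{k*})\le F_*$ and $r_{k*}\sqrt{D_k}\le F_*\asymp\sqrt K$. This gives the bound of (b) for the relaxed Gaussian problem.

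The minimizer of least norm of that problem has a rotation invariant law in $\mathcal X_k$. A standard Gaussian element of $\mathcal X_2$ has norm of order $N$, and operator norm $O(\sqrt N)$ by a net argument, both w.o.p. So the dropped constraint is satisfied w.o.p.

These bounds pass to $\mathbb EV'$, because $V'\ge0$ and, in case (b), $V'\le\sum_{i\in I}\phi(o_i)$.

*Concentration.* Let $V_{-i}$ and $v_{-i}$ be the minimum and a minimizer without pattern $i$. Then

$$0\le V-V_{-i}\le1_{i\in I}\,\phi\big(o_i-\tau^i\tilde v_{-i}(x^i)\big),$$

and $v_{-i}$ is independent of $x^i$. The martingale increments of $V$ are the conditionally centered versions of $J_i=\mathbb E[V-V_{-i}\,|\,x^1,\dots,x^i]\ge0$. The conditional second moments of the $J_i$ are at most $L^C\ell$. The inequality $e^{-z}\le1-z+z^2/2$, for $z\ge0$, then yields

$$\mathbb P(V\le\mathbb EV-z)\le\exp(-z^2/L^CK).$$

Taking $z=L^CK^{0.95}$ proves (a). W.o.p. all the $J_i$ are at most $L^C$. Freedman's inequality [16], applied to the truncated $J_i$, gives $V\le\mathbb EV+\eta K$ w.o.p. This proves (b). ∎

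### Stability of the saddle point

Given $\theta$ and a frame with the same $m,m'$, put

$$\varrho^2=\ell^2(m-m_*)^2+|\mathbf r-\mathbf r_*|^2+X_0^2+\|X_1\|_2^2+\|X_2\|_2^2 .$$

**Lemma 5.** If $\varrho\le C$ and $\bar F\big(f_0,\sqrt{r_1^2+r_2^2}\big)\le H(\theta)+\eta\sqrt K$, then

$$\lambda n(\theta)^2\ge\lambda n_*^2+\lambda n(\theta-\theta_*)^2+c\varrho^2-\eta .$$

*Proof.* Write $Rg=r_1g_1+r_2g_2$. This shows that $\bar F$ is jointly convex in $(\theta,X_0,X_1,X_2)$. We claim that

$$\nu\bar F\ge\nu F_*-\mu(m-m_*)+\mathbf r_*\cdot(\mathbf r-\mathbf r_*)+c\varrho^2-\eta .\tag{9}$$

Since $\bar F\le F_*$ at $\varrho=0$, by convexity it suffices to prove (9) for $\varrho$ below a small constant.

Let $u_0=\gamma-ms-\mathbf r\cdot(g',g_1,g_2)$. Let $\Omega$ be the event that $s\le\ell/2$ and that each of $g',g_1,g_2$ has modulus in $[1,2]$, with sign opposite to the corresponding entry of $\mathbf r_*$ (negative if that entry is zero). Then $\mathbb P(\Omega)\asymp\ell$, and $u_0\ge\frac14$ on $\Omega$. Consequently

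$$(u_0-\Xi)_+^2\ge(u_0)_+^2-2(u_0)_+\Xi+1_\Omega\min(\Xi^2,\tfrac1{16}).$$

The linear term has mean zero, because $\tau$ is a fair sign and $\mathbb EX_1=0$.

The variable $\bar y$ is a linear form in $(s/\ell,g')$ whose coefficient vector has norm of order one. Given $\Omega$, it is therefore bounded, and $\bar y^2$ has mean and variance at least $c$. With $B=X_0^2+\|X_1\|_2^2+\|X_2\|_2^2$, this gives

$$\mathbb E[\Xi^2|\Omega]=\mathbb E\big[(X_0\bar y^2+X_2)^2+X_1^2\bar y^2\,\big|\,\Omega\big]\ge cB,\qquad\mathbb E[\Xi^4|\Omega]\le CB^2 .$$

Now use $\min(\Xi^2,\frac1{16})\ge\Xi^2-16\Xi^4$. As in Lemma 1, $F(m,r)\asymp\sqrt K$, and the restriction $s\le L^2\ell$ has a negligible effect on $\mathbb E(u_0)_+^2$. We obtain

$$\nu\bar F\ge\nu F(m,r)+cB-\eta .$$

Near $(m_*,r_*)$, the second derivative of $F$ in a direction $(\dot m,\dot r)$ is

$$\frac MF\,\min_{z\in\mathbb R}\mathbb E\big[(\dot ms+\dot rg+zu)^2;\ u>0\big].$$

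Restrict the expectation to the box of Lemma 1. Since $\gamma\ge c$, the result is at least $c\sqrt K(\ell^2\dot m^2+\dot r^2)$. Taylor's formula, together with

$$|\mathbf r-\mathbf r_*|^2=(r-r_*)^2+2(rr_*-\mathbf r\cdot\mathbf r_*),$$

proves (9).

Combine (9) with the hypothesis, with $F_*=H(\theta_*)$, and with (2). This gives $\lambda\nabla n^2(\theta_*)\cdot(\theta-\theta_*)\ge c\varrho^2-\eta$. Expanding the quadratic form $n^2$ finishes the proof. ∎

### Proof of the theorem

*A separating polynomial with the predicted norm.* Take $f_0$ and $\mathcal B$ as in Lemma 4(b). Select a minimizer $v$ by a rule that depends only on the patterns in the slab, and put

$$u_i=\big(o_i-\tau^iv(x^i)\big)_+,\qquad i\le M .$$

For $i\in I$, the optimality of $v$ and of $v_{-i}$ shows that the $i$-th loss at $v$ is no larger than at $v_{-i}$. As $v_{-i}$ is independent of $x^i$, w.o.p. $u_i\le L^5$.

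For $i\notin I$ we have $v=v_{-i}$. If $\ell\ge\frac12$, w.o.p. there is no such $i$. Otherwise $m_*|t(x^i)|\ge L^2/2$, while the other terms are $O(L)$, so $u_i=0$. Thus $|u|^2=V$ w.o.p.

If $k=1$, Lemma 4(b) gives $|u|\le\sqrt{D_2}\,r_{2*}+\eta\sqrt K$. If $k=2$, it gives $|u|\le\eta\sqrt K$, because $\sqrt{D_1}\,r_{1*}\le\nu N$. In both cases $|u|\le\eta N$.

Apply Lemma 2(c) to the vector $(\tau^iu_i)$. The resulting $w$ satisfies $\tau^i(f_0+v+w)(x^i)\ge\gamma-\eta$ for every $i\le M$. The linear part of $v+w$ has norm at most $r_{1*}$, and its quadratic part has norm at most $r_{2*}+\eta\sqrt K/N$. By Lemma 1, $f^\circ=(1+\eta)(f_0+v+w)$ therefore satisfies all the constraints, and

$$\lambda n(f^\circ)^2\le\lambda n_*^2+\eta .\tag{10}$$

*Location of the SVM.* Let $\mathcal C$ be the convex set of $f\in\mathcal V$ that satisfy all the constraints and have $n(f)\le n(f^\circ)$. It contains $f^\circ$ and $\hat f$. Every $f\in\mathcal V$ can be written uniquely as

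$$f=mt+m't'+q+X,\qquad q=X_0y^2+X_1y,\quad X\in\mathcal X,$$

where $X_1\in\mathcal X_1$, so that $q$ is $t_1$ times a linear form. The polynomials $t_1,t_2,q,X$ are mutually orthogonal, except that $|\langle q,t_2\rangle|\le CN^{-1/4}\|q\|$. Define the norm

$$[f]=\max\big(\ell|m|,\ |m'|,\ |X_0|,\ \|X_1\|_2,\ \|X\|_2\big).$$

We have $[f^\circ]\le2$. Consider any $f\in\mathcal C$ with $[f]\le10$. We split it as $f=f_0+\tilde v+\tilde w$, with $f_0$ a frame.

If $k=1$, let $v=X_{(1)}$, $w=q+X_{(2)}$ and $f_0=mt+m't'+\mathbb Ew$. Put $(r_1,r_2)=(\|v\|,\|w\|)$ and $n_0=0$. By (10) and Lemma 1, $\|w\|\le C\sigma/\sqrt\lambda\le C\sqrt K/N\le\eta$. Also $|\mathbb Eq|\le\|q\|\le\|w\|$, so $\mathbb Ew$ is bounded.

If $k=2$, let $v$ be the part of the quadratic form $X_{(2)}$ carried by its eigenvalues of modulus at most $\omega$. Let $X_2=X-\tilde v$ and $w=0$. Put $(r_1,r_2)=(0,\|v\|)$ and $n_0^2=n(q)^2+n(X-v)^2$. The matrix of $X_2$ has rank at most $C\omega^{-2}$ and trace norm at most $C/\omega$. By (1),

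$$|\langle v,t_2\rangle|=|\langle X_2,t_2\rangle|\le C\omega,\qquad\langle v,X_2\rangle=0 .$$

So $X_2$ is transverse and $v$ satisfies the bulk conditions.

In both cases $(m,m',r_1,r_2)$ determines a vector $\theta$, and

$$n(f)^2=(1+O(\eta))\big(n(\theta)^2+n_0^2\big).\tag{11}$$

The frames that arise have an $N^{-10}$-net, in the parameters $(\ell m,m',X_0,X_1,X_2)$. Its size is $N^C$ if $k=1$, and $\exp(CN^{5/4}\log N)$ if $k=2$. W.o.p. passing to the net changes each $o_i$, $i\in I$, by at most $N^{-5}$. It changes $\bar F$ negligibly.

For each frame of the net and each bounded $R\in N^{-1}\mathbb N$, apply Lemma 4(a) to the largest bulk set allowed. Its failure probability $\exp(-K^{0.9})$ permits a union bound.

Since $f$ satisfies the constraints, $o_i-\tau^i\tilde v(x^i)\le|\tilde w(x^i)|$. Lemma 2(b) then gives, w.o.p. and for all such $f$ simultaneously,

$$\bar F(f_0,\|v\|)\le\sqrt{D_k}\,\|v\|+\sqrt{D_2}\,\|w\|+\eta\sqrt K=H(\theta)+\eta\sqrt K .$$

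Replacing $\|v\|$ by $\sqrt{r_1^2+r_2^2}$ on the left costs at most $CL\sqrt K\,\|w\|\le\eta\sqrt K$. Lemma 5, (10) and (11) now yield

$$\varrho^2+\lambda n(\theta-\theta_*)^2+\lambda n_0^2\le\eta .\tag{12}$$

In particular, $[f]\le2$. The connected set $\mathcal C$ contains $f^\circ$ and has no point with $2<[f]\le10$. Hence (12) holds on all of $\mathcal C$, and so for $\hat f$. Since $\lambda n_*^2\asymp1$, the statements on $\kappa_{max}$ and $Q$ follow from (11) and (12).

*The generalization error.* Fix a training set on which (12) holds. Decompose $\hat f$ as above, and let $z=m'_*t'+\tilde v$. This polynomial is flat, $|\mathbb Ez|\le C\omega$, and $\|z\|=r_*+O(\eta)$. For a new input, w.o.p.

$$|\hat f-m_*t-z|\le\eta\,(1+|t|/\ell).\tag{13}$$

This follows from (5) and (12) for all the terms except $q$ in the case $k=2$. For that term, suppose first that $|t|\le\ell+p_2$. Then $|y|\le CL$, and $|q|\le\eta$ by (12). Otherwise $|t_1|\le CL|t|$, so $|q|\le CL^2|t|\,\|q\|$. By (12) and Lemma 1, $\|q\|\le\eta\sigma/\sqrt\lambda\le\eta/\ell$. This proves (13).

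If $\ell\ge\frac12$, the input lies in the slab w.o.p. If $\ell<\frac12$, (13) shows that w.o.p. an input outside the slab has $\tau\hat f>1$. On the slab, the right side of (13) is at most $\eta$.

Let $\kappa\in\{0,\gamma\}$. Apply Lemma 3 to smooth upper and lower approximations of the indicator of $\{m_*|t|+\tau z<\kappa\pm\eta\}\cap\mathcal S$. We smooth in $z$, over a width equal to the cube root of the $\eta$ of that lemma. The result is

$$\big|\mathbb P_x(\tau\hat f<\kappa)-\mathbb P(m_*s+r_*g<\kappa)\big|\le\ell\eta+\mathbb P\big(|m_*s+r_*g-\kappa|\le\eta\big).\tag{14}$$

The density of $m_*s+r_*g$ is at most $C/(m_*+r_*)$, and $\ell\le1/(m_*+r_*)$. So the right side is at most $\eta/(m_*+r_*)$. Since $\epsilon_*\asymp r_*/(m_*+r_*)$, the case $\kappa=0$ gives $|\epsilon_g/\epsilon_*-1|\le\eta/r_*$.

*The support vectors.* For $\kappa=\gamma$, the right side of (14) is at most $\ell\eta$. This follows from the density bound if $m_*+r_*\ge1/L$, and from the Gaussian tails otherwise. Hence

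$$\mathbb P_x(\tau\hat f<\gamma)=(1+O(\eta))\,K/M .$$

The whole argument applies, with the same $\theta_*$, to the machine $\hat f_{-i}$ trained on $M-1$ patterns. Almost surely, pattern $i$ is a support vector exactly when $\tau^i\hat f_{-i}(x^i)<\gamma$. This is the classical leave-one-out identity; ties have probability zero because $\hat f_{-i}$ is a nonconstant polynomial. Taking expectations gives $\mathbb E\rho_{SV}=(1+O(\eta))\rho_*$.

Choosing $\varepsilon$, and then $c$, small enough completes the proof. ∎

## IV. Discussion

We first identify where the factor $1/r_*$ is harmless.

**Corollary 1.** Under the assumptions of the theorem, and with the same probability, $\epsilon_g=\epsilon_*(1+O(N^{-c}))$ in each of the following cases:

(i) $M\ge N^2/\max(a,p_2)$, for every mapping and every regular teacher;

(ii) $a=N^{-1/2}$ and $p_1,p_2\ge\frac12$, for every $M$ between $N$ and $\exp(N^c)$.

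*Proof.* By (3) and Lemma 1, $r_*\ge r_{2*}\asymp\sqrt K/N\asymp\sqrt{T_2}$. By (4),

$$(1-T_2)\max(a,p_2)^2\le\chi\asymp(K/M)^2 .\tag{15}$$

In case (i), either $T_2\ge\frac12$ or (15) gives $K\ge cN^2$. Both imply $r_*\ge c$.

In case (ii), $cN\le K\le CN/\lambda$, so $T_1\ge c$. If $T_2\ge T_1/2$, then $r_{2*}\ge c$. Otherwise $r_*\ge|m'_*|=(\mu+m_*)p_1p_2|T_1-T_2|\ge c$. ∎

Case (ii) includes the isotropic teacher with the normalized mapping, for which $p_1^2\simeq p_2^2\simeq\frac12$. This is the example in which [1] compares its crossover with the two steps of [2]. The single curve $\epsilon_*(M)$ describes the actual machine through the first decrease, the plateau, the second decrease and the tail.

The tail can be made explicit. Let $\kappa_0=0.6388\ldots$ be the unique positive root of $\kappa^3\mathcal N(\kappa)=(1-\kappa^2)\varphi(\kappa)$.

**Corollary 2.** Let $N\to\infty$ under the assumptions of the theorem, with $M\max(a,p_2)/N^2\to\infty$. Then $M\,\mathbb E\rho_{SV}/D\to1$ and, in probability,

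$$\frac{M\epsilon_g}{D}\longrightarrow\frac1{\sqrt{2\pi}\;\mathbb E(\kappa_0-g)_+}=0.500489\ldots$$

*Proof.* By (15) and (4), $T_1,T_2\to1$ and $\ell\to0$. Thus $K/D\to1$, and

$$m_*'^2\le C\chi^{-1}\sum_kp_k^2(1-T_k)^2\longrightarrow0 .$$

Equations (3) then give $r_*^2=\mathbb E[u^2\,|\,u>0]+o(1)$. Both $r_*$ and $\gamma$ stay bounded away from zero. Integrating over $s/\ell$, we find for $j=0,2$

$$\mathbb E[u^j;\,u>0]=(1+o(1))\,\ell\,\sqrt{2/\pi}\ \frac{\mathbb E(\gamma-r_*g)_+^{j+1}}{j+1}.$$

Every limit point $\kappa$ of $\gamma/r_*$ therefore satisfies $\mathbb E(\kappa-g)_+^3=3\,\mathbb E(\kappa-g)_+$. This is the equation defining $\kappa_0$. The claim follows from $\epsilon_*\sim r_*\ell/\pi$, the case $j=0$, and Corollary 1. ∎

The constant is the one stated in [1], and it depends neither on the mapping nor on the teacher. The condition on $M$ depends on both. It reads $M\gg N^2$ for a teacher with a substantial quadratic part, and $M\gg N^{5/2}$ for a linear teacher with the normalized mapping.

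The theorem has three limitations. First, where $r_*<N^{-c}$, the margin and the number of support vectors are still determined, but $\epsilon_g$ is not determined to relative accuracy. This happens, for instance, between the two steps for a purely linear teacher. Second, the exponent $c$ is small, so the bounds have no numerical content at $N=50$. Third, we make no claim for higher degrees. Lemma 5 uses the fact that the non-Gaussian field $\Xi$ is centered, which holds by parity. A cubic feature such as $t_1^3$ would not share this property, in line with the failures of the Gaussian approximation found in [7].

## V. Conclusion

The saddle point equations of [1] were derived for Gaussian features, with $M/N$ and the inflation factor held fixed. We have proved that they describe the actual quadratic SVM, for regular teachers, from $M=N$ to $M=\exp(N^c)$. The margin and the mean number of support vectors are correct to relative accuracy throughout this range, and so is the generalization error whenever $r_*$ is bounded below. This includes the full crossover for the isotropic teacher with the normalized mapping, and the asymptotic law $\epsilon_g\simeq0.500489\,D/M$ for every regular teacher.

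## References

[1] S. Risau-Gusman and M. B. Gordon, *Generalization properties of finite size polynomial Support Vector Machines*, arXiv:cond-mat/0002071.

[2] R. Dietrich, M. Opper and H. Sompolinsky, Phys. Rev. Lett. **82**, 2975 (1999).

[3] A. Buhot and M. B. Gordon, *Statistical mechanics of support vector machines*, Proc. ESANN (1999).

[4] M. B. Gordon and D. R. Grempel, Europhys. Lett. **29**, 257 (1995).

[5] A. Montanari, F. Ruan, Y. Sohn and J. Yan, arXiv:1911.01544.

[6] A. Montanari, F. Ruan, B. Saeed and Y. Sohn, *Universality of max-margin classifiers*, arXiv:2310.00176.

[7] G. G. Wen, H. Hu, Y. M. Lu, Z. Fan and T. Misiakiewicz, arXiv:2512.03325.

[8] T. Zhang, C. Louart, M. Tiomoko and Z. Liao, arXiv:2611.27754.

[9] T. Misiakiewicz and B. Saeed, *A non-asymptotic theory of Kernel Ridge Regression*, arXiv:2403.08938.

[10] I. Nourdin, G. Peccati and F. Viens, *Comparison inequalities on Wiener space*, Stochastic Process. Appl. **124** (2014).

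[11] A. S. Bandeira and A. Maillard, *Exact threshold for approximate ellipsoid fitting of random points*, arXiv:2310.05787.

[12] I. Diakonikolas, D. Kane and J. Nelson, *Bounded independence fools degree-2 threshold functions*, Proc. FOCS (2010).

[13] T. Misiakiewicz and G. G. Wen, preprint on the sharp threshold in random ellipsoid fitting (2026). Cited from memory; no result of it is used.

[14] R. Adamczak, A. Litvak, A. Pajor and N. Tomczak-Jaegermann, Constr. Approx. **34**, 61 (2011).

[15] Y. Gordon, Israel J. Math. **50**, 265 (1985); C. Thrampoulidis, S. Oymak and B. Hassibi, *Regularized linear regression: a precise analysis of the estimation error*, Proc. COLT (2015), and arXiv:1408.4837.

[16] D. A. Freedman, Ann. Probab. **3**, 100 (1975).
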